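# A flatness criterion for asymptotic equivalence of independent observations and Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Summary:** Independent observations have densities $h(i/n,\cdot)$, where $h$ ranges over an arbitrary set $\Sigma$ of conditional densities on a cube. The densities are uniformly bounded away from zero and uniformly Hölder, of order above $1/2$ in the design variable and of any positive order in the response. We ask when the Le Cam distance to Gaussian white noise tends to zero at a polynomial rate. Call an affine space an $m$-flat if its directions satisfy $\|v\|_\infty\le\sqrt m\,\|v\|_2$. For every $\Sigma$ it is sufficient that white noise of sample size $m$ can locate an $m$-flat within $m^{-1/2-\eta}$ of $h$, for some $\eta>0$. It is necessary that each ball of radius $m^{-1/2}$ in $\Sigma$ lies that close to an $m$-flat. The sufficient condition is also necessary for balls of type 2 spaces and for arbitrary sets of subpolynomial metric entropy. The likelihood processes are coupled by means of Wright–Fisher diffusions.

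*AMS subject classifications:* Primary 62B15; Secondary 62G07, 62G20

*Key words and phrases:* deficiency distance, conditional densities, likelihood process, widths, metric entropy, martingale embedding

## 1 Introduction and main results

Global approximation of nonparametric experiments by Gaussian white noise began with Brown and Low [3] for regression and Nussbaum [16] for i.i.d. data. Results of this kind usually fix a scale of smoothness classes and look for the critical index. On the unit interval this index is $1/2$; see Brown and Zhang [4], Brown et al. [2], Ray and Schmidt-Hieber [17] and, for non-Gaussian regression, Grama and Nussbaum [11]. For Gaussian regression in $d$ variables Reiß [18] obtained $d/2$. Jähnisch and Nussbaum [12] considered independent observations governed by a conditional density on the unit square. They proved equivalence for Hölder smoothness above 3 and conjectured that 1 is the right bound. Recent work treats locally stationary processes [5] and additive regression [13].

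Behind these results lies a more basic question: which property of a parameter set makes the experiment Gaussian? In parametric theory the answer is tied to estimators that come within $O(n^{-1/2})$ of the truth (Le Cam [14]). We show that in the model of [12] this role passes to estimators whose values are affine spaces. The resulting condition applies to arbitrary parameter sets, and for two large families of sets it is necessary and sufficient.

Fix $q\ge1$, $0<\epsilon<1<M$, $\alpha\in(1/2,1]$ and $\beta\in(0,1]$. Write $x=(s,t)\in[0,1]\times[0,1]^q$. Let $\mathcal B$ be the set of functions $h$ such that

$$\epsilon\le h\le M,\qquad \int h(s,t)\,dt=1,\qquad |h(s,t)-h(s',t')|\le M\big(|s-s'|^\alpha+|t-t'|^\beta\big).$$

For an arbitrary $\Sigma\subset\mathcal B$ we compare the following experiments, indexed by $h\in\Sigma$:

$$E_n:\quad X_1,\dots,X_n\text{ independent},\quad X_i\sim h(i/n,\cdot),$$

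$$F_n:\quad dy(x)=h^{1/2}(x)\,dx+\tfrac12n^{-1/2}\,dW(x).$$

Here $W$ is a Brownian sheet, and $F_n$ makes sense for real $n>0$. Functions that do not depend on $s$ give the i.i.d. model in dimension $q$. The deficiency $\delta(F,E)$ is the smallest worst-case total variation error with which a Markov kernel can turn $F$ into $E$. The distance $\Delta$ is the larger of the two deficiencies. We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the norm and distance of $L^2$, and $N(\varepsilon)$ for the $L^2$ covering number of $\Sigma$, with centers in $\Sigma$.

**Definition 1.1** An *$m$-flat* is an affine space $g+V\subset L^2$ such that $\|v\|_\infty\le\sqrt m\,\|v\|$ for all $v\in V$.

Equivalently, the squares of an orthonormal basis of $V$ sum to at most $m$. In particular $\dim V\le m$. This ratio of norms is familiar from sieve estimation (Birgé and Massart [1]).

Each of the following conditions is understood to hold for some $\eta>0$ and all sufficiently large $m$ or $n$.

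- **(GF)** *Global flatness.* Some $m$-flat lies within $m^{-1/2-\eta}$ of every $h\in\Sigma$.
- **(EF)** *Estimable flatness.* There is an $m$-flat $\hat A_m$, computed from the observation in $F_m$, such that $\sup_{h\in\Sigma}P_h\big(d(h,\hat A_m)>m^{-1/2-\eta}\big)\le m^{-\eta}$.
- **(AE)** *Asymptotic equivalence.* $\Delta(E_n,F_n)\le n^{-\eta}$.
- **(SIM)** *Simulation of the sample.* $\delta(F_{\kappa n},E_n)\le n^{-\eta}$ for some constant $\kappa\ge1$.
- **(LF)** *Local flatness.* For every $h_0\in\Sigma$, some $m$-flat lies within $m^{-1/2-\eta}$ of every $h\in\Sigma$ with $\|h-h_0\|\le m^{-1/2}$.

We also consider the entropy condition

$$\log N(\varepsilon)=O(\varepsilon^{-\rho})\quad\text{for some }\rho<2.\tag{1.1}$$

**Theorem 1.2** *For every $\Sigma\subset\mathcal B$,*

$$\mathrm{(GF)}\Rightarrow\mathrm{(EF)}\Rightarrow\mathrm{(AE)}\Rightarrow\mathrm{(SIM)}\Rightarrow\mathrm{(LF)}\Rightarrow(1.1).$$

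A normed space with closed unit ball $K$ has type 2 if $\mathbb E\|\sum g_lu_l\|_K^2\le C\sum\|u_l\|_K^2$ for all finite families $(u_l)$, where the $g_l$ are independent standard normal variables [15]. We say that $\Sigma$ is *of type 2* if

$$h_*+c_0K\subset\Sigma\subset h_*+K$$

for such a ball $K$, some $h_*$ and some $c_0>0$. Hilbert spaces have type 2, as do Sobolev and Besov spaces with integrability indices in $[2,\infty)$. The property passes to arbitrary subspaces, quotients and finite intersections.

**Theorem 1.3** *Let $\Sigma\subset\mathcal B$.*

*(a) If $\Sigma$ is of type 2, then (GF), (EF), (AE) and (SIM) are equivalent. If moreover $K$ is invariant under translations modulo 1, they are equivalent to (1.1).*

*(b) If $\log N(\varepsilon)=O(\varepsilon^{-\rho})$ for every $\rho>0$, then (EF), (AE), (SIM) and (LF) are equivalent.*

In both cases a rigidity follows. If white noise with any fixed multiple of the information can simulate the sample at a polynomial rate, then the experiments are already equivalent at equal sample sizes.

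**Remark 1.4** Suppose $\Sigma$ is bounded in the Hölder space of smoothness $\alpha_1$ in $s$ and $\alpha_2$ in $t$, and put $\rho=1/\alpha_1+q/\alpha_2$. Piecewise polynomials on a suitable grid of about $m$ congruent boxes form a $Cm$-flat with error $O(m^{-1/\rho})$. Hence $\rho<2$ implies (AE). The case $q=1$, $\alpha_1=\alpha_2>1$ is the conjecture in [12, Remark 1.3].

**Remark 1.5** Entropy alone does not decide the question. Let $q=1$, let $c>0$ be small, and let $\Sigma$ consist of $1$ and the densities

$$h_k(t)=1+ck^{-\beta}\cos2\pi kt,\qquad k\ge1.$$

Its entropy is logarithmic. For $\beta>1/2$ it satisfies (GF). For $\beta\le1/2$ the ball of radius $m^{-1/2}$ about $1$ contains $2m+2$ orthogonal perturbations with norms of order $m^{-1/2}$. So (LF) and (AE) fail.

Now keep $\beta\le1/2$ and fix an integer $r>1/\beta$. Enumerate the dyadic points $\theta(k)$ of $[0,1]^r$ by generation, so that $|\theta(k)-\theta(k')|\ge c'k^{-1/r}$ for $k'<k$. Take as parameter set the functions $h_k+c\sum_{l\le r}\theta_l(k)\sin2\pi lt$. Condition (GF) still fails. But in a ball of radius $\varepsilon$, all cosine terms except possibly one have amplitude $O(\varepsilon^{r\beta})$. So (LF) holds, and Theorem 1.3(b) gives (AE). Letting the flat depend on the data is therefore a real gain.

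**Remark 1.6** The norm inequality in Definition 1.1 cannot be replaced by a bound on the dimension. Let $0<\sigma<1/2$ and $k_l=\lfloor4^{\sigma l}\rfloor$. Let $\psi\ne0$ be smooth, with integral zero and support in $(0,1)$. The densities

$$1+c\sum_{l\ge1}\sum_{0\le j<k_l}2^{-\sigma l}\theta_{lj}\,\psi(2^lt-j),\qquad \sum_lk_l^{-1}\sum_j\theta_{lj}^4\le1,$$

form a class of type 2, with $\beta=\sigma/2$. Its Kolmogorov widths are $O(m^{-1/(4\sigma)})$, which is an arbitrarily fast polynomial decay. For $m=2^{l-1}$, however, projection on the directions of an $m$-flat retains at most half the squared norm of a bump of level $l$. Choosing random signs at this level shows that every $m$-flat is at distance at least $c'm^{-1/2}$ from some member. Thus (AE) fails.

**Remark 1.7** We follow [16, 12] in coupling likelihood processes on estimated neighborhoods, but use no Hungarian construction. Each observation is embedded in a continuous martingale, and the law of large numbers is applied to the total quadratic variation. This idea is due to Eldan, Mikulincer and Zhai [7]. Comparing two Gaussian experiments through an isometry is the approach of Reiß [18]. The Wasserstein bounds of [7], and recent ones such as [9], concern a single distribution. Here the error must be small in each direction separately, under alternatives that are far from contiguous.

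**Remark 1.8** The characterizations concern equivalence at a polynomial rate; Remark 4.4 gives a necessary condition without a rate. Outside the two families of Theorem 1.3 we do not claim that (EF) is necessary or that (LF) is sufficient.

## 2 The local approximation

The letters $C,c$ denote positive constants that do not depend on $n$, $m$ or the parameter. Sample sizes are assumed large.

Partition $[0,1]^q$ into cubes of side $1/\lceil n^{1/\beta}\rceil$. A *cell* is the product of an interval $((i-1)/n,i/n]$ and one of these cubes. The number of cells is polynomial in $n$. Let $H_n\subset L^2$ be the space of functions constant on cells, and write $\bar f=\Pi f$ for the orthogonal projection on $H_n$. For $h\in\mathcal B$,

$$\|h-\bar h\|_\infty\le Cn^{-\alpha}.\tag{2.1}$$

Let $\mathcal D_n$ be the set of conditional densities in $H_n$ with values in $[\epsilon,M]$. In the experiment $\bar E_n$ we observe the cubes containing independent $X_i\sim\bar h(i/n,\cdot)$. In $\bar F_{n,\kappa}$ we observe

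$$2\sqrt{\kappa n\bar h}+Z,$$

where $Z$ is standard normal in $H_n$. Put $\bar F_n=\bar F_{n,1}$.

Call a design $s_1,\dots,s_n\in[0,1]$ *regular* if $|s_i-i/n|\le2/n$. Let $E_n'$ denote the experiment $E_n$ with any regular design in place of $(i/n)$. The Hellinger bounds for product measures and Gaussian shifts, together with sufficiency, give the following.

**Fact 2.1** $\Delta(E_n',\bar E_n)+\Delta(F_{\kappa n},\bar F_{n,\kappa})\le Cn^{1/2-\alpha}$.

We also use the coupling inequality [12, Fact 2.3].

**Fact 2.2** *If $\Lambda_0,\Lambda_1$ are versions, on one probability space, of the likelihood processes of two dominated experiments, then their distance is at most $\sup_h\mathbb E|\Lambda_0(h)-\Lambda_1(h)|$.*

For a linear operator $T$ on $H_n$ put $|T|_*=\sup_{\|z\|\le1}\|Tz\|_\infty$. If $Tz(x)=\langle T_x,z\rangle$, this is the largest norm of a *row* $T_x$.

**Theorem 2.3** *Let $h_0\in\mathcal D_n$ and $m_0\le\dots\le m_J$. Let $P_0,\dots,P_J$ be linear contractions of $H_n$ with $|P_j|_*\le\sqrt{m_j}$. Put $P_{-1}=0$, $u_j=(P_j-P_{j-1})u$ and*

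$$\mathcal Q(u)=\sum_{j=0}^J\sqrt{m_j}\,\|u_j\|+\sqrt n\,\|u-P_Ju\|+\sqrt n\Big(\|u\|_4+\sum_{j=0}^J\|u_j\|_4\Big)^2 .$$

*There are versions $\Lambda_0,\Lambda_1$ of the likelihood processes of $\bar E_n$ and $\bar F_n$ relative to $h_0$ such that*

$$\mathbb E|\Lambda_0(h)-\Lambda_1(h)|\le C\sqrt{\log n}\;\mathcal Q(h-h_0)+Cn^{-1/2}\qquad\text{for all }h\in\mathcal D_n .$$

*The constant depends only on $\epsilon$ and $M$.*

The proof is in Section 5.1. The ranges of the $P_j$ need not be nested. This matters because flats estimated at different scales are in general unrelated.

## 3 Globalization of the result

In this section we prove (EF) $\Rightarrow$ (AE). We may assume $\eta\le\alpha-1/2$.

A deficiency is the supremum of its values on finite parameter sets [14]. We therefore take $\Sigma$ finite and obtain bounds that do not depend on its cardinality. A flat then matters only through the set of parameters close to it. So all estimators can be given finitely many values, and no question of measurability arises.

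A histogram with bins of side $n^{-c}$, for a small $c$, followed by minimum distance projection on $\Sigma$, gives a crude pilot.

**Fact 3.1** *There is $a\in(0,1/4)$ such that both $E_n'$ and $F_n$ admit a $\Sigma$-valued estimator with $\|\tilde h-h\|_\infty\le n^{-a}$, except with probability at most $1/n$.*

**Lemma 3.2** *Assume (EF). For $n/2\le n'\le n$,*

$$\Delta(F_{n'}\otimes E_n',\,F_{n'}\otimes F_n)\le Cn^{-c}.$$

**Proof:** Put $r=\lceil1/(a\eta)\rceil+2$. By sufficiency, $F_{n'}$ is equivalent to $r+2$ independent copies of $F_\nu$, where $\nu=n'/(r+2)$. Let $m_j=2^j\lceil n^a\rceil$, and let $J$ be the last index with $m_J\le\nu$.

Adding noise to the first copy produces observations from each $F_{m_j}$. By (EF) we obtain $m_j$-flats $g_j+V_j$ such that, except with probability $Cn^{-a\eta}$,

$$d(h,g_j+V_j)\le m_j^{-1/2-\eta},\qquad 0\le j\le J.\tag{3.1}$$

Let $P_j$ be the orthogonal projection on $V_j$ followed by $\Pi$, restricted to $H_n$. These operators satisfy the assumptions of Theorem 2.3.

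The second copy gives the pilot of Fact 3.1. Each remaining copy is used for one refinement.

*The refinement.* Suppose the current pilot $f\in\Pi\Sigma$ satisfies $\|\bar h-f\|_4^2\le\gamma$, where $\gamma\le Cn^{-2a}$ is deterministic. Put

$$\gamma_*=\sqrt{(\log n)/n},\qquad \gamma'=\gamma+\gamma_* .$$

A fresh copy provides $Y=\Pi\sqrt h+Z/(2\sqrt\nu)$. The statistic $\hat f=2\sqrt f\,Y-f$ satisfies

$$\hat f-\bar h=-\big(\sqrt{\bar h}-\sqrt f\big)^2+2\sqrt f\big(\Pi\sqrt h-\sqrt{\bar h}\big)+\sqrt{f/\nu}\;Z .$$

The first two terms have $L^2$ norm at most $C\gamma'$. After applying $P_j$, the value of the last term on a cell is conditionally normal with variance at most $Cm_j/n$. Hence, except with probability $1/n$,

$$\|P_j(\hat f-\bar h)\|_\infty\le C\sqrt{m_j}\,\gamma',\qquad0\le j\le J.\tag{3.2}$$

Let $\Sigma'$ be the set of parameters satisfying (3.1) and (3.2). Choose $h_0\in\Sigma'$, or any parameter if $\Sigma'$ is empty. For $h\in\Sigma'$ and $u=\bar h-\bar h_0$, using (2.1),

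$$\|u-P_ju\|\le Cm_j^{-1/2-\eta},\qquad\|P_ju\|_\infty\le C\sqrt{m_j}\,\gamma'.\tag{3.3}$$

Since $\|v\|_4^2\le\|v\|_\infty\|v\|$ and $\sqrt n\,\gamma'\ge1$, it follows that

$$\|u_0\|_4^2\le Cm_0\gamma'^2,\qquad \|u_j\|_4^2\le C\gamma'm_j^{-\eta}\quad(j\ge1),\qquad\|u-P_Ju\|_4^2\le C\gamma'n^{-\eta}.$$

Summing a geometric series gives

$$\Big(\|u\|_4+\sum_j\|u_j\|_4\Big)^2\le Cn^{-a\eta}\gamma'.\tag{3.4}$$

Thus $\bar h_0$ is a new pilot, with $Cn^{-a\eta}(\gamma+\gamma_*)$ in place of $\gamma$.

*Conclusion.* After $r-1$ refinements we have $\gamma\le\gamma_*$. In the last one, (3.3) and (3.4) give

$$\sup_{h\in\Sigma'}\mathcal Q(\bar h-\bar h_0)\le Cn^{-a\eta}\sqrt{\log n}.$$

The true parameter belongs to this last set $\Sigma'$, except with probability $Cn^{-a\eta}$.

The objects $\Sigma'$, $h_0$ and $P_j$ depend only on the first factor $F_{n'}$ and on auxiliary randomization. Conditionally on them, apply to the second factor the kernels supplied by Theorem 2.3 and Facts 2.1 and 2.2. This bounds both deficiencies. □

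**Proof of (EF) $\Rightarrow$ (AE):** Put $n_k=\lfloor n/2^k\rfloor$, and choose $k_0$ so that $n_{k_0}$ is of order $n^a$. For $k<k_0$ let $I_k$ be the set of odd multiples of $2^k$ in $\{1,\dots,n\}$. Its size is $n_k-n_{k+1}$, which equals $n_{k+1}$ or $n_{k+1}+1$. The points $i/n$, $i\in I_k$, form a regular design of that size. The remaining indices form a set $I_*$ of size $n_{k_0}$.

Compute the pilot of Fact 3.1 from $I_0$. Sampling from it reproduces either the observations in $I_*$ or an independent copy of $F_{n_{k_0}}$, jointly with the other blocks. The error is at most $C(\sqrt{n_{k_0}}\,n^{-a}+n^{-1})$. So the block $I_*$ can be replaced by $F_{n_{k_0}}$ at cost $Cn^{-a/2}$.

For $k=k_0-1,\dots,0$ in turn, Lemma 3.2 replaces the pair formed by $F_{n_{k+1}}$ and the block $I_k$ with $F_{n_{k+1}}\otimes F_{n_k-n_{k+1}}$. This product is equivalent to $F_{n_k}$. We end with $F_n$, at a further cost of $C\sum_kn_k^{-c}\le Cn^{-ac}$. □

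## 4 Necessity of flatness

We shall extract from a simulating kernel a linear operator with bounded rows that nearly fixes the parameters. The first lemma turns such operators into flats.

**Lemma 4.1** *Let $U\subset H_n$. Suppose that for every finitely supported probability $\pi$ on $U$ there is an operator $T$ with $|T|_*\le\sqrt m$ and $\int\|u-Tu\|^2d\pi\le\sigma^2$. Then a linear $5m$-flat lies within $2\sigma$ of every $u\in U$.*

**Proof:** The admissible operators form a compact convex set. By the minimax theorem, one of them satisfies $\|u-Tu\|\le\sigma$ for all $u\in U$.

Let $P$ project on the left singular vectors of $T$ with singular value above $1/2$. Then $T_0=(I-P)T$ has norm at most $1/2$. Put $V=(I-T_0)^{-1}PH_n$. The identity

$$u-(I-T_0)^{-1}PTu=(I-T_0)^{-1}(u-Tu)$$

gives $d(u,V)\le2\sigma$.

If $v\in V$, then $v=T_0v+Pv$. By the singular value decomposition, $T_0v=Tv'$ and $Pv=Tv''$ with $v'\perp v''$, $\|v'\|\le\|v\|$ and $\|v''\|\le2\|v\|$. Therefore $\|v\|_\infty\le\sqrt{5m}\,\|v\|$. □

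Fix $\kappa\ge1$ and put $\delta_n=\delta(F_{\kappa n},E_n)+C_0n^{1/2-\alpha}$. By Fact 2.1, for a large enough $C_0\ge1$ there is a Markov kernel from $\bar F_{n,\kappa}$ to $\bar E_n$ with error at most $\delta_n$ on $\Sigma$. We call it the *simulating kernel*. Note that $\delta_n\ge1/n$.

**Lemma 4.2** *For every $h_0\in\Sigma$ there is an operator $T$ with $|T|_*\le C\sqrt{n\log n}$ and the following property. If $h\in\Sigma$, $u=\bar h-\bar h_0$ and $r\le1$ satisfy*

$$\sqrt n\,\|u\|\le r,\qquad \sqrt{\delta_n}+\|u\|_\infty\le r^2,$$

*then $\|u-Tu\|\le Cr^{4/3}n^{-1/2}$.*

**Lemma 4.3** *Let $\Sigma$ be of type 2. There is a constant $\delta_0>0$ such that the following holds whenever $\delta_n\le\delta_0$. For every finitely supported probability $\pi$ on $K$ there is an operator $T$ with*

$$|T|_*\le C\sqrt{n\log n},\qquad\int\|\bar u-T\bar u\|^2\,d\pi(u)\le C\delta_n^{2/3}\,\frac{\log n}n .$$

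*The constants do not depend on $\pi$.*

These two lemmas are proved in Sections 5.2 and 5.3.

**Proof of Theorem 1.2:** The first and third implications are trivial, and the second was proved in Section 3.

*(SIM) $\Rightarrow$ (LF).* We have $\delta_n\le Cn^{-c}$. By Hölder continuity, $\|h-h_0\|\le m^{-1/2}$ implies $\|h-h_0\|_\infty\le Cm^{-c}$. Take $n=\lfloor m^{1-b}\rfloor$ and $r=\sqrt{n/m}$. For a small fixed $b>0$, the conditions of Lemma 4.2 hold on the whole ball.

Lemma 4.1 and (2.1) now give a $Cn\log n$-flat within

$$Cr^{1/3}m^{-1/2}+Cn^{-\alpha}$$

of every point of the ball. This is an $m$-flat. If $b$ is small, the error is at most $m^{-1/2-\eta}$ for some $\eta>0$.

*(LF) $\Rightarrow$ (1.1).* A ball of small radius $\varepsilon$ in $\Sigma$ lies within $\varepsilon^{1+2\eta}$ of an affine space of dimension at most $\varepsilon^{-2}$. Covering its projection on that space gives

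$$\log N(\varepsilon^{1+\eta})\le\log N(\varepsilon)+C\varepsilon^{-2}\log(1/\varepsilon).$$

Since $\Sigma$ is totally bounded, iteration yields (1.1) for every $\rho\in(2/(1+\eta),2)$. □

**Proof of Theorem 1.3:** *(a)* If $\delta_n\le\delta_0$, Lemmas 4.3 and 4.1 give a $Cn\log n$-flat $A$ with

$$\sup_{h\in\Sigma}d(h,A)\le C\delta_n^{1/3}\sqrt{(\log n)/n}+Cn^{-\alpha}.\tag{4.1}$$

Taking $n=\lfloor cm/\log m\rfloor$ proves (SIM) $\Rightarrow$ (GF).

It remains to show that (1.1) implies (GF) when $K$ is translation invariant. Let $\pi$ be a finitely supported probability on $K$. Let $\pi'$ be its average over the translations that permute the cells, and let $\xi$ be centered Gaussian with covariance $\Gamma=\int\bar u\otimes\bar u\,d\pi'$.

By the type 2 inequality, $\xi\in C\,\Pi K$ with probability at least $3/4$. By (1.1) this set is covered by $e^n$ balls of radius $\sigma=Cn^{-1/\rho}$. If $\lambda_j$ are the eigenvalues of $\Gamma$, the inequalities of Anderson and Markov give

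$$\tfrac34e^{-n}\le P(\|\xi\|\le\sigma)\le e^n\prod_j(1+2n\lambda_j/\sigma^2)^{-1/2}.$$

Hence $\sum_j\min(1,n\lambda_j/\sigma^2)\le5n$.

Let $T$ be the spectral projection of $\Gamma$ for the eigenvalues above $\sigma^2/n$. Its rank is at most $5n$, and the other eigenvalues sum to at most $5\sigma^2$. Since $T$ commutes with the translations, all its rows have the same norm, so $|T|_*^2=\operatorname{rank}T\le5n$. For the same reason $\int\|\bar u-T\bar u\|^2$ has the same value under $\pi$ as under $\pi'$, where it is at most $5\sigma^2$. As $1/\rho>1/2$, Lemma 4.1 and (2.1) give (GF).

*(b)* We prove (LF) $\Rightarrow$ (EF). Let $\varepsilon=m^{-1/2+b}$ with $b>0$ small. Then $\log N(\varepsilon)=o(m\varepsilon^2)$. By Gaussian tail bounds, maximum likelihood in $F_m$ over a minimal $\varepsilon$-net gives $\|\hat h-h\|\le C\varepsilon$, except with probability $\exp(-cm^{2b})$.

Apply (LF) at the center $\hat h$, with $(C\varepsilon)^{-2}\le m$ in place of $m$. The resulting $m$-flat is within $(C\varepsilon)^{1+2\eta}$ of $h$. For small $b$ this is at most $m^{-1/2-\eta/2}$. □

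**Remark 4.4** By (4.1), a class of type 2 with $\delta(F_n,E_n)\to0$, at whatever speed, lies within $o(m^{-1/2}\log m)$ of an $m$-flat. So the exponent $1/2$ remains critical when no rate is required.

## 5 Proofs of Theorem 2.3 and Lemmas 4.2 and 4.3

We identify $X_i$ with the cube containing it. Given a center $h_0\in\mathcal D_n$, let $p_i$ be the law of $X_i$ under $h_0$. For $z\in H_n$ let $z^i$ be the function $(z/h_0)(i/n,\cdot)$ on the set of cubes. Then

$$\sum_ip_i(|z^i|^k)\le Cn\|z\|_k^k,\qquad k=2,4.\tag{5.1}$$

### 5.1 Coupling of the likelihood processes

*Step 1: the embedding.* For each $i$, independently, let $\mu^i_\tau$, $\tau\ge0$, be a Wright–Fisher diffusion on the probabilities on the set of cubes, started at $p_i$ (see [8, Chapters 8 and 10]). It is a weak solution of

$$d\mu^i_\tau(f)=\sum_\omega\sqrt{\mu^i_\tau(\omega)}\,\big(f(\omega)-\mu^i_\tau(f)\big)\,dB^{i,\omega}_\tau ,$$

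where $\omega$ runs over the cubes and the $B^{i,\omega}$ are independent Brownian motions. Each $\mu^i_\tau(f)$ is a bounded martingale, and Itô's formula gives

$$\mathbb E\operatorname{Var}_{\mu^i_\tau}(f)=e^{-\tau}\operatorname{Var}_{p_i}(f).\tag{5.2}$$

Thus $\mu^i_\tau$ converges to the point mass at a variable $X_i$ with law $p_i$.

The vector $B$ has one coordinate per cell. We identify its state space isometrically with $H_n$ and define linear maps

$$A_\tau z=\Big(\sqrt{\mu^i_\tau(\omega)}\,\big(z^i(\omega)-\mu^i_\tau(z^i)\big)\Big)_{i,\omega},\qquad R_\tau z=\sqrt{ne^{-\tau}}\;z/\sqrt{h_0}.$$

For $h\in\mathcal D_n$ and $u=h-h_0$, put $\Lambda_0(h)=\prod_i(1+u^i(X_i))$. This is the terminal value of the martingale $\prod_i(1+\mu^i_\tau(u^i))$, so

$$\Lambda_0(h)=\exp\Big(\int_0^\infty\langle b_\tau,dB_\tau\rangle-\frac12\int_0^\infty\|b_\tau\|^2d\tau\Big).$$

Here $b_\tau$ is $A_\tau u$ with its $i$th block divided by $1+\mu_\tau^i(u^i)$, a number in $[\epsilon/M,M/\epsilon]$.

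*Step 2: a rotation that does not depend on $h$.* Fix $\tau$ and drop it from the notation. Put $\tilde P_j=(P_j+P_{j-1})/2$. Define $\xi_{ij}(z)\in H_n$, linear in $z$, by

$$\langle v,\xi_{ij}(z)\rangle=\operatorname{Cov}_{\mu^i}\big((\tilde P_jv)^i,z_j^i\big),\qquad v\in H_n .$$

Telescoping gives

$$\|AP_Jz\|^2=\sum_j\big(\|AP_jz\|^2-\|AP_{j-1}z\|^2\big)=2\Big\langle z,\sum_{i,j}\xi_{ij}(z)\Big\rangle .$$

By (5.2), the expectation of the left side is $\|Rz+Dz\|^2$, where

$$Dz=R\Big(P_Jz-z-h_0\int P_Jz\,dt\Big).$$

Now define

$$Gz=Dz+\frac{\sqrt{h_0}}{\sqrt{ne^{-\tau}}}\sum_{i,j}\big(\xi_{ij}(z)-\mathbb E\xi_{ij}(z)\big).$$

Then $\|AP_Jz\|^2=\|Rz\|^2+2\langle Rz,Gz\rangle+\|Dz\|^2$. Completing the square,

$$\|AP_Jz\|^2+\|Gz\|^2=\|Rz+Gz\|^2+\|Dz\|^2\qquad\text{for all }z\in H_n.$$

There is therefore an orthogonal map $O$ of $H_n\times H_n$ with $O(Rz+Gz,Dz)=(AP_Jz,Gz)$ for all $z$. It satisfies

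$$\|(AP_Jz,0)-O(Rz,0)\|\le2\|Gz\|+\|Dz\|.\tag{5.3}$$

The admissible maps $O$ form a nonempty compact set, and its graph over $(\tau,\mu^1,\dots,\mu^n)$ is closed. So $O=O_\tau$ can be chosen as a Borel function of these variables.

*Step 3: the Gaussian likelihood process.* Let $\tilde B=(B,B')$, where $B'$ is an independent copy of $B$. By Lévy's theorem, $\int O_\tau^*\,d\tilde B_\tau$ is a Brownian motion. Call its first component $W'$. Then $Z=\int_0^\infty e^{-\tau/2}dW'_\tau$ is standard normal in $H_n$. Put

$$\Lambda_1(h)=e^{\langle\vartheta,Z\rangle-\|\vartheta\|^2/2},\qquad\vartheta=2\sqrt n\big(\sqrt h-\sqrt{h_0}\big).$$

This is a version of the likelihood process of $\bar F_n$. Define $\Lambda_2(h)$ in the same way with $\vartheta'=\sqrt n\,u/\sqrt{h_0}$. Then

$$\mathbb E|\Lambda_1(h)-\Lambda_2(h)|\le\|\vartheta-\vartheta'\|\le C\sqrt n\,\|u\|_4^2.\tag{5.4}$$

Moreover, $\Lambda_2(h)$ is the terminal value of the stochastic exponential of $\int\langle O_\tau(R_\tau u,0),d\tilde B_\tau\rangle$. Let $\mathbb E_h$ denote expectation under the measure with density $\Lambda_0(h)$. Girsanov's theorem and Pinsker's inequality give

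$$\big(\mathbb E|\Lambda_0(h)-\Lambda_2(h)|\big)^2\le\int_0^\infty\mathbb E_h\big\|(b_\tau,0)-O_\tau(R_\tau u,0)\big\|^2d\tau.\tag{5.5}$$

*Step 4: the estimates.* Under $\mathbb E_h$ the diffusions $\mu^i$ remain independent. The law of each has a density at most $M/\epsilon$ with respect to its original law. By the inequalities of Jensen and Cauchy–Schwarz and by (5.1),

$$\sum_i\mathbb E\big[\operatorname{Var}_{\mu^i}(z^i)\,\mu^i(u^i)^2\big]\le Cn\|z\|_4^2\|u\|_4^2.\tag{5.6}$$

From (5.6), (5.2) and $\int u\,dt=0$ we get

$$\mathbb E_h\|b-Au\|^2\le Cn\|u\|_4^4,\qquad\mathbb E_h\|A(u-P_Ju)\|^2+\|Du\|^2\le Cn\|u-P_Ju\|^2.\tag{5.7}$$

It remains to bound $Gu$. Write $\xi_{ij}=\xi_{ij}(u)$. Since $|\tilde P_j|_*\le\sqrt{m_j}$, we have $\|\xi_{ij}\|^2\le Cm_j\operatorname{Var}_{\mu^i}(u^i_j)$. Hence

$$\sum_i\mathbb E_h\|\xi_{ij}\|^2\le Cne^{-\tau}m_j\|u_j\|^2.$$

The change of measure shifts the mean of $\xi_{ij}$ by $\mathbb E[\xi_{ij}\,\mu^i(u^i)]$. For $\|v\|=1$, Cauchy–Schwarz, (5.2) and (5.6) give

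$$\begin{aligned}\Big|\sum_i\mathbb E\big[\langle v,\xi_{ij}\rangle\mu^i(u^i)\big]\Big|^2&\le\sum_i\mathbb E\operatorname{Var}_{\mu^i}\big((\tilde P_jv)^i\big)\cdot\sum_i\mathbb E\big[\operatorname{Var}_{\mu^i}(u^i_j)\,\mu^i(u^i)^2\big]\\&\le Cne^{-\tau}\cdot n\|u_j\|_4^2\|u\|_4^2 .\end{aligned}$$

Using independence in $i$ and Minkowski's inequality in $j$, we conclude that

$$\big(\mathbb E_h\|Gu-Du\|^2\big)^{1/2}\le C\sum_j\big(\sqrt{m_j}\,\|u_j\|+\sqrt n\,\|u_j\|_4\|u\|_4\big).\tag{5.8}$$

By (5.3), (5.7) and (5.8), the integrand in (5.5) is at most $C\mathcal Q(u)^2$. By (5.2) it is also at most $Cne^{-\tau}$. Use the first bound for $\tau\le2\log n$ and the second for larger $\tau$. Together with (5.4), this proves Theorem 2.3. □

### 5.2 Small balls

**Proof of Lemma 4.2:** Take $\bar h_0$ as the center and work under $h_0$. Let $Z$ be the noise in $\bar F_{n,\kappa}$, and let $X'$ be the output of the simulating kernel. On an extended space there is a sample $X$ with the exact law $\bigotimes p_i$ such that $P(X\ne X')\le\delta_n$. Put

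$$S_z=\sum_iz^i(X_i),\qquad Z_z=\sqrt{\kappa n}\,\big\langle z/\sqrt{\bar h_0},Z\big\rangle .$$

On the cell $(i,\omega)$ define

$$Tz=\bar h_0\cdot\mathbb E[Z_z\mid X_i=\omega].$$

For any event $A$ of positive probability, $\|\mathbb E[Z\mid A]\|\le\sqrt{2\log(1/P(A))}$. The events $\{X_i=\omega\}$ have probability at least $n^{-C}$. Thus $|T|_*\le C\sqrt{n\log n}$.

Let $\Lambda_0(X)$ and $\Lambda_1(Z)$ be the likelihood ratios of $h$ to $h_0$ in the two experiments. Both have bounded second moments. The defining property of the kernel and Cauchy–Schwarz give

$$\big|\mathbb E\,(\Lambda_0-\Lambda_1)\phi(X)\big|\le C\sqrt{\delta_n}\qquad\text{for all }|\phi|\le1.$$

Expanding the product and the exponential shows that $\Lambda_0-1-S_u$ and $\Lambda_1-1-Z_u$ have $L^2(P)$ norms at most $Cr^2$. Therefore the centered variable

$$Y=S_u-\mathbb E[Z_u\mid X]$$

has $L^1(P)$ norm at most $Cr^2$. Its $L^4(P)$ norm is at most $C(r+\|u\|_\infty)\le Cr$. By Hölder's inequality, $\mathbb EY^2\le Cr^{8/3}$.

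Since the $X_i$ are independent, the projections $\mathbb E[Y\mid X_i]$ are orthogonal. Bessel's inequality gives

$$n\int\frac{(u-Tu)^2}{\bar h_0}=\sum_i\mathbb E\big(\mathbb E[Y\mid X_i]\big)^2\le Cr^{8/3}.\qquad\square$$

### 5.3 Gaussian priors

**Proof of Lemma 4.3:** Write $\delta=\delta_n$ and take $\bar h_*$ as the center. The argument uses integration by parts against a prior, as in the van Trees inequality [10]. The direction of differentiation is chosen by the simulated sample.

*Step 1: the prior.* Put

$$\Gamma=\int\bar u\otimes\bar u\,d\pi,\qquad\Gamma_1=\Gamma(I+n\Gamma)^{-1},\qquad L=\lambda\Gamma_1^{1/2},\qquad\lambda=c/\sqrt{\log n}\le1 .$$

Then $L$ has operator norm at most $n^{-1/2}$. Let $g$ be standard normal in $H_n$, and let $K'$ be the intersection of $K$ with the span of the support of $\pi$.

If $c$ is small, the type 2 inequality and Gaussian concentration give $\lambda\Gamma^{1/2}g\in c_0\Pi K'$, except with probability $n^{-10}$. Since $\Gamma_1\le\Gamma$, Anderson's inequality gives the same bound for the event $\Omega=\{Lg\in c_0\Pi K'\}$. On $\Omega$ we have $\bar h_*+Lg\in\Pi\Sigma$.

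We consider two joint laws for $g$ and a sample $X$.

- Under $P$, the sample is drawn from $\bar h_*+1_\Omega Lg$.
- Under $P'$, it is the output of the simulating kernel applied to $Y=\sqrt{\kappa n}\,\varphi(\bar h_*+Lg)+Z$. Here $Z$ is standard normal and independent of $g$, and $\varphi$ is a smooth function with bounded derivative that equals $2\sqrt{\,\cdot\,}$ on $[\epsilon,M]$.

The two laws of $(g,X)$ differ by at most $2\delta$ in total variation.

*Step 2: an operator and its residual.* Let $\varrho=C_1\sqrt{n\log n}$, with $C_1$ to be chosen. Let $L_x$ be the row of $L$ at $x$. Choose $T_x$ to minimize $\|L_x-Lv\|$ over $\|v\|\le\varrho$, and put $r_x=L_x-LT_x$. Optimality means that $\langle r_x,LT_x\rangle=\varrho\|Lr_x\|$.

The operator $T$ with rows $T_x$ has $|T|_*\le\varrho$. Set

$$a^2=n\int\|r_x\|^2dx=n\|(I-T)L\|_{HS}^2,\qquad b=n\varrho\int\|Lr_x\|\,dx .$$

Then $n\int\langle r_x,L_x\rangle\,dx=a^2+b$. We claim that

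$$a\le C\delta^{1/3}.\tag{5.9}$$

We may assume $a>0$. Choose $\theta>0$ so that $\varepsilon:=\theta(a+a^2+b)=\delta^{2/3}$. Write $r^i(\omega)$ for the value of $r_x$ on the cell $(i,\omega)$, and define

$$w=\theta\sum_i\big(r^i(X_i)-p_i(r^i)\big),\qquad\zeta=\langle w,g\rangle,\qquad U=\theta\varrho\sum_i\big(\|Lr^i(X_i)\|+p_i(\|Lr^i\|)\big).$$

Let $\chi$ be the indicator of $\{\|w\|\le1,\ U\le1\}$. We compare the two expectations of

$$\Phi=\chi\,(1+\|w\|^2)\,\zeta e^{-\zeta^2/2},$$

which is a function of $(g,X)$ bounded by 2.

*Step 3: the true sample.* Let $\mathcal Rz=\int r_xz(x)\,dx$. Then

$$\mathbb E[w\mid g]=\theta n1_\Omega\mathcal RLg,\qquad n\|\mathcal RL\|_{HS}\le a,\qquad n\operatorname{tr}(\mathcal RL)=a^2+b.$$

The $X_i$ are independent given $g$, with densities at most $M$. Together with the variance formula for a Gaussian quadratic form, this gives

$$\mathbb E\|w\|^2+\mathbb E\zeta^2\le C\varepsilon^2,\qquad\mathbb EU\le2M\theta b,\qquad|\mathbb E\zeta-\theta(a^2+b)|\le Cn^{-5}\varepsilon .$$

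Pointwise, $|\Phi-\zeta|\le\|w\|^2+\zeta^2+|\zeta|1_{\{U>1\}}$. By the inequalities of Cauchy–Schwarz and Markov, the right side has expectation at most $C\varepsilon^{3/2}=C\delta$. Hence

$$\mathbb E\Phi\ge\theta(a^2+b)-C\delta.\tag{5.10}$$

*Step 4: the simulated sample.* Under $P'$, the conditional density of $g$ given $(Y,X)$ is proportional to

$$\exp\Big(-\tfrac12\|g\|^2-\tfrac12\big\|Y-\sqrt{\kappa n}\,\varphi(\bar h_*+Lg)\big\|^2\Big).$$

The quantities $w$ and $\chi$ depend on $X$ only. Integrating the derivative of $e^{-\zeta^2/2}$ in the direction $w$ by parts gives

$$\mathbb E'\Phi=\sqrt{\kappa n}\;\mathbb E'\Big[\chi e^{-\zeta^2/2}\big\langle\varphi'(\bar h_*+Lg)\,Lw,\,Z\big\rangle\Big].$$

Let $\Xi$ be the maximum of $|\langle\varphi'(\bar h_*+Lg)Lr_x,Z\rangle|/\|Lr_x\|$ over the cells, with $0/0=0$. The last inner product is at most $\Xi U/\varrho$ in absolute value.

Given $g$, the variable $\Xi$ is a maximum of polynomially many absolute values of centered normal variables with bounded variances. So $\mathbb E'(\Xi-C\sqrt{\log n})_+\le1/n$. Also $0\le\chi U\le1$, whence $\mathbb E'\chi U\le\mathbb EU+2\delta$. Therefore, if $C_1$ is a large enough constant,

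$$\mathbb E'\Phi\le\frac C{C_1}\big(2M\theta b+3\delta\big)\le\tfrac12\theta b+\delta.\tag{5.11}$$

Since $|\mathbb E\Phi-\mathbb E'\Phi|\le8\delta$, the bounds (5.10) and (5.11) give

$$\theta(a^2+b)\le C\delta=C\delta^{1/3}\,\theta(a+a^2+b).$$

For $\delta\le\delta_0$ this implies $a^2+b\le C\delta^{1/3}a$, which proves (5.9).

*Step 5: from $\Gamma_1$ to $\Gamma$.* By (5.9),

$$\sigma^2:=\|(I-T)\Gamma_1^{1/2}\|_{HS}^2\le C\delta^{2/3}(\log n)/n .$$

Let $T'=T+n(I-T)\Gamma_1$. Then $I-T'=(I-T)(I+n\Gamma)^{-1}$. Since $\Gamma(I+n\Gamma)^{-2}\le\Gamma_1\le I/n$,

$$\int\|\bar u-T'\bar u\|^2d\pi\le\sigma^2,\qquad\|T'-T\|_{HS}^2\le n\sigma^2 .$$

So the set of $x$ at which the row of $T'-T$ has norm above $\sqrt n$ has measure at most $\sigma^2$. Replace the rows of $T'$ by zero on this set. The functions in $K$ are uniformly bounded, so the mean squared error increases by at most $C\sigma^2$. All rows of the resulting operator have norm at most $\varrho+\sqrt n$. □
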